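# A randomized ln n − (3/2 − o(1)) ln ln n approximation of the general Soft-Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Soft-Capacitated Facility Location Problem, each of $n$ customers is served by one facility, and capacity is bought in units of fixed size. We allow arbitrary nonnegative costs and demands, with no triangle inequality. We give a randomized polynomial-time algorithm whose approximation ratio is, with high probability, $\ln n-(3/2-o(1))\ln\ln n$ as $n\to\infty$. This improves the ratio $(1+\epsilon)H(n)$ known for the problem, where $H(n)$ is the harmonic number. It also improves the ratio $\ln n-\ln\ln n+O(1)$ known for the special case of set covering. We also show that the latter ratio can be reached for the facility location problem by a deterministic algorithm using a nearly linear number of arithmetic operations.

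**Key-words**: facility location, set covering, randomized rounding, entropy.

## 1 Introduction

The Soft-Capacitated Facility Location Problem (SCFLP) asks for an assignment of $n$ customers to $m$ locations that minimizes the connection cost plus the cost of the production units needed at each location. It contains the uncapacitated problem (UFLP) and the weighted Set Covering Problem (SCP). With metric connection costs it has a 2-approximation [16]. This paper deals with general costs.

Hochbaum [12] approximated UFLP within $H(n)=\sum_{k\le n}1/k$, which gives $2H(n)$ for SCFLP through the cost linearization of Jain and Vazirani [13]. Young's algorithm [22] loses the factor $H(n)$ on opening costs only, so the same linearization gives $H(n)+1$. Alfandari [1] obtained $(1+\epsilon)H(n)$ in time $O(mn^4/\epsilon)$ by running Chvátal's heuristic [4] with an approximation scheme for its subproblem.

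More is known for SCP. With unit costs, the greedy ratio is $\ln n-\ln\ln n+\Theta(1)$ (Slavík [20]). With arbitrary costs, the reduction of Cygan, Kowalik and Wykurz [5], followed by dynamic programming on $O(\ln n)$ elements, gives $\ln n-\ln\ln n+O(1)$. For sets of size at most $k$, local search gives $H(k)-\Omega(\ln^2k/k)$ [9].

On the negative side, a ratio $(1-\epsilon)\ln n$ is NP-hard [6], strengthening [7]. A note of Harris [10] excludes $\ln n-C\ln\ln n$, for some constant $C$, under the Exponential Time Hypothesis. The working-paper version of [1] quotes $\ln n-\ln\ln n$ as a lower bound, but this does not follow from [7]. The remaining question therefore concerns the second-order term.

We approximate SCFLP, in randomized polynomial time and with high probability, within
$$\rho(n)=\ln n-\tfrac32\ln\ln n+C_0\sqrt{\ln\ln n\cdot\ln\ln\ln n},$$
where $C_0$ is an absolute constant. We first reduce SCFLP to SCP with an additive loss $O(1)$. We then consider a random sample of slightly fewer than $\ln n$ uncovered elements. If the sample is expensive to cover fractionally, we can guess enough about an optimal solution to beat the greedy rate. If it is cheap, a rounding scheme saves the cost of the last $(\ln n)^{3/2-o(1)}$ elements. A related alternative between learning and covering appears in the online algorithm of Gupta, Kehne and Levin [8]. Other borrowed tools are credited where they are used.

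Section 2 gives the reduction. Section 3 presents a fast deterministic heuristic and then the main one. Sections 4 and 5 treat expensive and cheap samples respectively. Section 6 states the main theorem.

## 2 Problem statement and reformulation

Let $I=\{1,\dots,n\}$ be the customers and $J=\{1,\dots,m\}$ the locations. The data are nonnegative rationals: connection costs $c_{ij}$, demands $d_i$, and the cost $f_j$ and capacity $K_j>0$ of one unit at $j$. The problem is

$$\text{(SCFLP)}\qquad\begin{aligned}\text{Minimize}\quad&\sum_j f_jy_j+\sum_{i,j}c_{ij}x_{ij}\\ \text{s.t.}\quad&\sum_jx_{ij}=1&&\text{for } i\in I\\ &\sum_id_ix_{ij}\le K_jy_j&&\text{for } j\in J\\ &y_j\in\mathbf N,\ x_{ij}\in\{0,1\}.\end{aligned}$$

Customers with zero demand can be assigned separately, so we assume $d_i>0$. In SCP one seeks a cheapest collection of given sets $S$, of costs $c(S)$, that covers all elements.

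We write $N=\ln n$ and $\Lambda=\ln N$. We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration. All implied constants are absolute. Real parameters and Poisson variables are computed with exponentially small error, which affects none of the estimates.

Following [13], set $a_{ij}=c_{ij}+d_if_j/K_j$. Since $\lceil v\rceil\le1+v$, an assignment $j(\cdot)$ into a set $F\subseteq J$ costs at most
$$f(F)+\sum_ia_{ij(i)}.\tag{1}$$
An optimal assignment $j^*$, with image $F^*$, satisfies
$$f(F^*)\le\mathrm{OPT},\qquad\sum_ia_{ij^*(i)}\le\mathrm{OPT}.\tag{2}$$
The optimum lies between $\max_i\min_j(\lceil d_i/K_j\rceil f_j+c_{ij})$ and $n$ times this value. By trying $O(N^2)$ values, we may assume that we know $B$ with $\mathrm{OPT}\le B\le(1+1/N)\mathrm{OPT}$. The same holds for SCP. Comparing with $B$ instead of OPT changes our ratios by $O(1)$.

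The reformulation uses the filtering idea of Lin and Vitter [15].

**Definition 1.** Scale the costs so that $B=1$. Compute a real solution of
$$\sum_jx_{ij}=1,\quad 0\le x_{ij}\le y_j,\quad\sum_jf_jy_j\le1,\quad\sum_{i,j}a_{ij}x_{ij}\le1,$$
which exists by (2). Set $A_i=\sum_ja_{ij}x_{ij}$, $r_i=4A_i+n^{-1/3}$ and $t=2N/3$. Put each $j$ in $F$ independently with probability $1-e^{-ty_j}$. Let $\alpha_i=\min_{j\in F}a_{ij}$, which is infinite if $F=\emptyset$. The *transformed SCP instance* has

(i) the elements $U=\{i:\alpha_i>r_i\}$,

(ii) for each $j\in J$, the set $\{i\in U:a_{ij}\le r_i\}$, of cost $f_j$.

**Proposition 1.** *Suppose that SCP with at most $n$ elements can be approximated within $\rho(n)$, with probability at least $1/2$, in time polynomial in $n$ and the input size. Then SCFLP can be approximated within $\rho(n)+O(1)$ in randomized polynomial time.*

**Proof.** Let $v_i(r)=\sum_{j:a_{ij}>r}x_{ij}$. Then $\int_0^\infty v_i(r)\,dr=A_i$ and $v_i(r_i)\le\min\{1/4,n^{1/3}A_i\}$. By convexity,
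$$\Pr(\alpha_i>r)\le e^{-t(1-v_i(r))}\le e^{-t}+v_i(r).$$
Hence $\mathbf E|U|\le2n^{1/3}$ and $\mathbf E\sum_i\min\{\alpha_i,r_i\}\le\sum_i(r_ie^{-t}+A_i)\le3$. The variable
$$Z=f(F)+\sum_i\min\{\alpha_i,r_i\}+n^{-1/3}|U|$$
thus has mean at most $t+5$. So $Z\le t+6$ with probability at least $1/(t+6)$.

By (2), at most $n^{1/3}$ customers have $a_{ij^*(i)}>n^{-1/3}$. Each lies in $U$ with probability at most $e^{-3t/4}=n^{-1/2}$. With probability at least $1/(t+6)-n^{-1/6}\ge1/N$, none of them lies in $U$ and $Z\le t+6$. In that case $F^*$ is a cover of the transformed instance, of cost at most 1.

Run the SCP algorithm with parameter $n'=\max\{|U|,\lceil n^{1/3}\rceil\}$. Since $N/3\le\ln n'\le N/3+1+n^{-1/3}|U|$ and $n'\le n$, its cover costs at most
$$\rho(n')\le\rho(n)-t+n^{-1/3}|U|+O(1).$$
Add this cover to $F$. Every customer $i$ can now be assigned at $a$-cost at most $\min\{\alpha_i,r_i\}$. By (1), the total is at most $Z+\rho(n)-t+O(1)\le\rho(n)+O(1)$. Independent repetitions amplify the success probability. □

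## 3 Greedy heuristic and worst-case analysis

We begin with the deterministic result. It combines Young's truncated potential [22] with the exact final phase of [5].

**Proposition 2.** *SCFLP can be approximated deterministically within $\ln n-\ln\ln n+O(1)$ using $O(mn\ln^3n)$ arithmetic operations.*

**Proof.** Let $k=\lceil N/4\rceil$. Guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among $O(N)$ values, and discard the locations with $f_j>B$. Set
$$\Phi(F)=\sum_i\min\{B/k,\ \min_{j\in F}a_{ij}\}.$$
Starting from $F=\emptyset$, make passes over $J$ with thresholds $\vartheta=n,\ n(1-1/N),\ n(1-1/N)^2,\dots$ In each pass, open $j$ if this lowers $\Phi$ by at least $\vartheta f_j$. Stop as soon as $\Phi\le2B$.

Marginal decreases shrink as $F$ grows. By (2), those of the locations in $F^*$ sum to at least $\Phi-B$. So $\Phi-B\le\vartheta\,\mathrm{OPT}$ after a pass with threshold $\vartheta$. There are therefore $O(N^2)$ passes, each taking $O(mn)$ operations.

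The locations opened in the first pass cost at most $\Phi(\emptyset)/n\le B$. Each later opening multiplies $\Phi-B$ by at most $\exp(-(1-1/N)f_j/\mathrm{OPT})$, and the last one costs at most $B$. Thus $f(F)\le(\ln(n/k)+O(1))\mathrm{OPT}$.

At the end, at most $2k$ customers contribute $B/k$ to $\Phi$. For these, minimize (1) by dynamic programming over subsets. This takes $O(mk4^k+9^k)=O(mn)$ operations and costs at most $2\,\mathrm{OPT}$. The other customers are assigned into $F$ at total $a$-cost at most $2B$. □

We now work on SCP with at most $n$ elements and $m$ sets. Fix
$$\kappa=\frac{2\Lambda}N,\quad\delta=\frac{8\Lambda}N,\quad\ell=\frac{\Lambda^4}{\sqrt N},\quad L=\left\lceil\sqrt{\Lambda/\ln\Lambda}\right\rceil,\quad s=\lfloor N^{1-2/L}\rfloor.$$
Note that $N^{1/L}$ is $N^{o(1)}$ but grows faster than every power of $\Lambda$. In particular $s\kappa\le1$.

We use the following notation.

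- For a vector $x\ge0$ on the sets, $c(x)=\sum_Sc(S)x_S$ and $x(u)=\sum_{S\ni u}x_S$.
- $\mathrm{LP}(R)$ is the least $c(x)$ such that $x(u)\ge1$ for all $u\in R$.
- $\mathrm{Po}(v)$ is a random multiset whose multiplicities are independent Poisson variables with means $v(\cdot)$.
- For a multiset $X$ of sets, $c(X)$ counts multiplicities, and $U\setminus X$ is the part of $U$ not covered by $X$.
- $\mu_U$ is the uniform distribution on $U$, and $\varphi(U)=\mathbf E\,\mathrm{LP}(\mathrm{Po}(s\mu_U))$.

**Definition 2.** An instance is *normalized* if all costs lie in $[1/m,\kappa]$ and some cover $\mathcal O$ costs at most 1. A nonempty multiset $X$ of sets is a *profitable block* for $U$ if
$$c(X)\le2\quad\text{and}\quad|U\setminus X|\le e^{-(1+\delta)c(X)}|U|.$$

Sections 4 and 5 provide polynomial-time procedures with the following guarantees on normalized instances.

**(A)** If $\varphi(U)>\ell$, a profitable block is found with probability $\Omega(1/N)$.

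**(B)** If $\varphi(U)\le\ell$ and $|U|\ge\sqrt n$, a cover of $U$ of cost at most $\ln(\ell|U|/s)+O(L\ln\Lambda)$ is found with probability at least $1/N$.

*Greedy* denotes Chvátal's heuristic, which covers any $U$ within ratio $1+\ln|U|$ [4].

> **Algorithm 1** /Greedy heuristic with blocks/
>
> Step 1. Let $U$ be the set of all elements and $\mathcal X=\emptyset$.
>
> Step 2. While $U\ne\emptyset$ and $\Psi:=\ln(n/|U|)-c(\mathcal X)<2\Lambda$, run (A) $n$ times.
> - If a profitable block $X$ is found, add it to $\mathcal X$ and set $U\leftarrow U\setminus X$.
> - Otherwise run (B) $n$ times, add the cheapest cover found, and leave the loop.
>
> Step 3. Cover any remaining elements by *Greedy*.

**Proposition 3.** *Given (A) and (B), SCP with at most $n$ elements can be approximated within $\rho(n)$, with probability at least $1/2$, in time polynomial in $n$ and the input size.*

**Proof.** First try each set in turn and complete it by *Greedy*. This is partial enumeration, as in [3]. If an optimal cover has a set $S$ with $c(S)\ge\kappa\,\mathrm{OPT}$, the result costs at most
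$$c(S)+(1+N)(\mathrm{OPT}-c(S))\le(N-2\Lambda+1)\mathrm{OPT}.$$
Otherwise, scale to $B=1$, delete the sets of cost above $\kappa$, and buy all sets of cost below $1/m$. This costs at most 1 and leaves a normalized instance, on which we run Algorithm 1. We return the cheapest cover found over all trials and guesses.

Each block covers a new element, so there are at most $n$ iterations. With probability $1-o(1)$, every batch of $n$ runs succeeds whenever its hypothesis holds.

Profitable blocks maintain $\Psi\ge\delta c(\mathcal X)$. At the start of an iteration we therefore have $c(\mathcal X)<N/4$ and $|U|\ge\sqrt n$. There are three ways to leave the loop.

- A block empties $U$. The cost is at most $N/4+2$.
- $\Psi\ge2\Lambda$. The final cost is at most $c(\mathcal X)+1+\ln|U|\le N-2\Lambda+1$.
- No block is found. Then $\varphi(U)\le\ell$, and by (B) the cost is at most $N-\ln(s/\ell)+O(L\ln\Lambda)$.

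The last bound equals $N-\frac32\Lambda+O(\Lambda/L+L\ln\Lambda)$, which proves the claim for a suitable $C_0$. □

## 4 A randomized algorithm for the subproblem

Assume $\varphi(U)>\ell$, write $\mu=\mu_U$, and set
$$\lambda=\frac{\Lambda^2}{\sqrt N},\qquad q=\frac{\lambda}{16\Lambda},\qquad w=\frac{4s}\lambda.$$
In this section $R$ has law $\mathrm{Po}(s\mu)$. The algorithm rests on two lemmas. The first isolates a part of $U$ of which every half is expensive.

**Lemma 1.** *In polynomial time, with probability at least $1/2$, one can find $Y\subseteq U$ with $\beta:=\mu(Y)\ge\lambda$ such that $\mathbf E\,\mathrm{LP}(R\cap Y')>2\lambda$ for all $Y'\subseteq Y$ with $\mu(Y')\ge\beta/2$.*

**Proof.** Let $y^R$ be an optimal dual solution for $\mathrm{LP}(R)$, computed by a fixed rule and extended by zero outside $R$. Set $D(u)=\mathbf E\,y^R(u)/\mu(u)$. Then $0\le D\le s\kappa\le1$ and $\sum_u\mu(u)D(u)>\ell$. Weak duality gives
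$$\mathbf E\,\mathrm{LP}(R\cap Y')\ge\sum_{u\in Y'}\mu(u)D(u).$$
By Hoeffding's inequality, $n^3$ samples give, with probability at least $1/2$, an estimate $\hat D\in[0,1]$ that is within $\ell/8$ of $D$ everywhere.

Then $\int_{\ell/4}^1\mu(\hat D\ge v)\,dv>\ell/2$. Since $\ln(4/\ell)\le\Lambda$, some $v\in[\ell/4,1]$ has $v\,\mu(\hat D\ge v)\ge\ell/(2\Lambda)=\Lambda\lambda/2$. Take $Y=\{\hat D\ge v\}$, so that $\beta\ge\lambda$. On $Y$ we have $D\ge v/2$. The displayed sum is therefore at least $v\beta/4\ge\Lambda\lambda/8>2\lambda$. □

Let $\mathcal P$ be the polytope of vectors $x$ with entries in $[0,1]$, $c(x)\le1$, and $x(u)\ge1$ on $U$. It contains the indicator vector of $\mathcal O$.

Given $P\subseteq Y$, the *trace* of $S$ is $S\cap P$. For $x\in\mathcal P$, let $x_\tau$ be the total weight of the sets with trace $\tau$, and let $x_\tau(u)$ be the weight of those that also contain $u$. Define
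$$Z_\tau=\{u\in Y:x_\tau(u)>qx_\tau\},\qquad\sigma(S)=\mu(S\cap Z_{S\cap P})-q\,\mu(Z_{S\cap P}).\tag{3}$$
The score $\sigma(S)$ measures how well the trace of $S$ predicts $S$. A *pool* is the set of distinct elements of $\mathrm{Po}(w\mu|_Y)$. The next proof is a sequential form of Wyner's soft-covering idea [21].

**Lemma 2.** *Let $Y$ be as in Lemma 1. For each fixed $x\in\mathcal P$ and a random pool $P$, we have $\mathbf E\sum_Sx_S\sigma(S)\ge\beta/4$.*

**Proof.** Let $\psi_P(u)=\sum_\tau\min\{x_\tau(u),qx_\tau\}$. Then
$$\sum_Sx_S\sigma(S)=\sum_{u\in Y}\mu(u)\,(x(u)-\psi_P(u)),$$
and every term on the right is nonnegative. It suffices to show that $Y'=\{u\in Y:\mathbf E\psi_P(u)\ge1/2\}$ has measure less than $\beta/2$. By Lemma 1, this follows if $\mathbf E\,\mathrm{LP}(R\cap Y')\le2\lambda$.

Draw $\mathrm{Po}(\lambda x)$ and call each drawn copy of a set a *bin*. An observer knows the number of bins but not their sets, which are independent with law proportional to $x$. During the time interval $[0,1]$, each bin receives its own Poisson stream in which $u\in Y$ arrives at rate $w\mu(u)$. The observer sees the arrivals and learns which are *hits*, meaning that they belong to the set of the bin.

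Suppose bin $b$ has shown trace $\tau$ on its stream so far. It then contains $u$ with conditional probability $p_b(u)=x_\tau(u)/x_\tau$, where traces are taken on that stream. Hits at $u$ occur at conditional rate $h(u)=w\mu(u)\sum_bp_b(u)$.

Enlarging $P$ can only lower $\psi_P$. So for $u\in Y'$, at any fixed time, $\sum_b\min\{p_b(u),q\}$ is a compound Poisson variable with mean at least $\lambda/2$ and jumps at most $q$. Chernoff's bound gives
$$\Pr(h(u)<s\mu(u))=\Pr\Big(\sum_bp_b(u)<\lambda/4\Big)\le e^{-\lambda/(16q)}=1/N.$$

Build a multiset on $Y'$ as follows. Keep a hit at $u$ with probability $\min\{1,s\mu(u)/h(u)\}$, where $h$ is evaluated just before the hit. Also insert extra copies of $u$ at rate $(s\mu(u)-h(u))^+$. Whatever the observed history, $u$ enters at rate $s\mu(u)$. The multiset therefore has the law of $R\cap Y'$.

The bins cover all kept hits and have expected cost at most $\lambda$. The expected number of extra copies is at most $s/N$, and each can be covered at cost at most $\kappa$. Thus $\mathbf E\,\mathrm{LP}(R\cap Y')\le\lambda+1/N\le2\lambda$. □

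Online learning transfers this bound to the unknown cover $\mathcal O$. We then guess the traces $\tau_1,\dots,\tau_k$ of some of its sets and solve

$$\begin{aligned}\text{Maximize}\quad&\sum_{i=1}^k\sum_{u\in Z_{\tau_i}}\mu(u)(p_i(u)-q)\\ \text{s.t.}\quad&\sum_{i=0}^kc(\xi^i)\le1,\qquad0\le p_i(u)\le\xi^i(u),\\ &1-\xi^0(u)\le\sum_{i=1}^kp_i(u)\le1\qquad\text{for }u\in U.\end{aligned}\tag{4}$$

Here $\xi^0\ge0$ is a vector on all sets. For $i\ge1$, $\xi^i$ is a probability distribution on the sets of trace $\tau_i$.

> **Algorithm 2** /Search for a profitable block/
>
> Step 1. If some $S$ has $\mu(S)\ge(1+\delta)c(S)$, output $\{S\}$ and stop.
>
> Step 2. Compute $Y$ by Lemma 1.
>
> Step 3. Let $M=(mn)^2$. For $t=1,\dots,M$, let $x^t$ be the Euclidean projection of $-M^{-1/2}\sum_{t'<t}\sigma^{t'}$ on $\mathcal P$, and compute $\sigma^t$ by (3) from $x^t$ and a fresh pool. Keep the objects $P,Z_\tau,\sigma$ of a uniformly random $t$. Give up if $|P|>N^2$.
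>
> Step 4. For every multiset of at most $m$ traces of total size at most $s$, solve (4). If it is feasible, let $X$ consist of $\mathrm{Po}(\xi^0)$ and one independent draw from each $\xi^i$, $i\ge1$. Output $X$ if it is profitable.

**Proposition 4.** *Algorithm 2 satisfies (A).*

**Proof.** Step 4 examines at most $(m+1)(2N^2+1)^s=m\,n^{o(1)}$ multisets, so the running time is polynomial. A set found in Step 1 is profitable. If there is none, then $\mu(S)\le2\kappa$ for all $S$, and $\sum_{S\in\mathcal O}\mu(S)\le1+\delta$. Since $\mathcal O$ covers $U$ and $\delta=o(\lambda)$,
$$\sum_{S\in\mathcal O}\mu(S\cap Y)\le\beta+\delta\le2\beta.\tag{5}$$

Step 3 is online gradient descent with lazy projections and step $\eta=M^{-1/2}$. Its regret bound [19] states that, for every $x\in\mathcal P$,
$$\sum_t\langle\sigma^t,x^t-x\rangle\le\frac{\|x\|^2}{2\eta}+\eta\sum_t\|\sigma^t\|^2\le2m\sqrt M.$$
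With Lemma 2, this shows that $\sigma(\mathcal O):=\sum_{S\in\mathcal O}\sigma(S)$ has mean at least $\beta/4-2/n\ge\beta/8$. By (5) it is at most $2\beta$. So $\sigma(\mathcal O)\ge\beta/16$ with probability at least $1/32$.

By (5) and Markov's inequality, the traces of $\mathcal O$ have total size above $200w\beta$ with probability at most $1/100$. By the second factorial moment of the Poisson law, one of them has size above $s$ with probability at most
$$\sum_{S\in\mathcal O}(w\mu(S)/s)^2\le64\kappa/\lambda^2=o(1).$$
So with probability at least $1/64$, we have $\sigma(\mathcal O)\ge\beta/16$ and neither of these two events occurs. Assume this. Then $|P|\le200w\le N^2$.

Choose subsets $O_S\subseteq S$, for $S\in\mathcal O$, that partition $U$. Replacing $\mu(S\cap Z_{S\cap P})$ by $\mu(O_S\cap Z_{S\cap P})$ in (3) lowers $\sigma(\mathcal O)$ by at most $\delta$, which leaves at least $\beta/32$.

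First-fit packing splits $\mathcal O$ into at most $1+400w\beta/s=O(\beta/\lambda)$ groups, each with total trace size at most $s$. One group $S_1,\dots,S_k$ has modified score $\Omega(\lambda)$. For its traces, (4) has value $\Omega(\lambda)$: let $\xi^i$ be concentrated on $S_i$, let $p_i$ be the indicator of $O_{S_i}$, and let $\xi^0$ indicate the rest of $\mathcal O$. Since $p^2\ge4q(p-q)$, the computed solution satisfies
$$\sum_u\mu(u)\sum_ip_i(u)^2=\Omega(q\lambda)=\Omega(\Lambda^3/N)\ge12\delta.$$

The probability that $X$ misses $u$ is at most
$$e^{-\xi^0(u)}\prod_i(1-p_i(u))\le\exp\Big(-1-\tfrac12\sum_ip_i(u)^2\Big)\le e^{-1}\Big(1-\tfrac13\sum_ip_i(u)^2\Big).$$
Hence $c(X)+e\,\mu(U\setminus X)$ has mean at most $2-4\delta$. It is therefore at most $2-2\delta$ with probability at least $\delta$. In that case $X$ is nonempty and $c(X)\le2$. The inequality $\ln v\le ev-2$ then gives
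$$\ln\mu(U\setminus X)\le-c(X)-2\delta\le-(1+\delta)c(X).$$
The overall success probability is at least $\delta/128$. □

## 5 A rounding scheme for the residual problem

The scheme samples sets in $L$ stages and then tries to finish greedily. A failed attempt returns a distribution on the surviving elements, which guides later attempts. We show that if almost all attempts fail, the average of these distributions contradicts $\varphi(U)\le\ell$.

Add a dummy element $*$ that lies in no set. It will signal success. A *measure* is a probability distribution on $U\cup\{*\}$. We write Ent for Shannon entropy and KL for relative entropy, both in nats. Set
$$b(\nu)=\max_S\frac{\nu(S)}{c(S)},\qquad\nu(z)=\sum_Sz_S\nu(S).$$

**Definition 3.** Let $g(v)=\min\{\Lambda,\max\{0,\ln v\}\}$. For a multiset $R$ and a measure $\nu$, set
$$G(R)=\max_{c(x)\le1}\sum_{u\in R}g(x(u)),\qquad\Gamma(\nu)=\frac1s\,\mathbf E\,G(\mathrm{Po}(s\nu)),\qquad V(\nu)=\mathrm{Ent}(\nu)-\Gamma(\nu).$$

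The sum counts multiplicities. Up to sign, scaling and truncation, $G$ is a weighted form of Körner's graph entropy [14]. We have $0\le\Gamma\le\Lambda$, and changing one point of $R$ changes $G$ by at most $\Lambda$. We need four lemmas about $V$.

**Lemma 3.** *If $\nu(*)=0$, then $V(\nu)\ge\ln s-2\ln(1+b(\nu))$.*

**Proof.** Write $b=b(\nu)$, and let $k_u$ be the multiplicities of $R=\mathrm{Po}(s\nu)$. If $c(x)\le1$, then $\sum_u\nu(u)(1+x(u))\le1+b$. Use $g(v)\le\ln(1+v)$, and apply $\ln v\le v-1$ to $v=s\nu(u)(1+x(u))/((1+b)k_u)$. This gives
$$G(R)\le\sum_{u:k_u>0}k_u\ln\frac{(1+b)k_u}{s\nu(u)}+s-|R|.$$
Since $s\nu(u)\le s\kappa b\le b$, Jensen's inequality gives
$$\mathbf E\,k_u\ln k_u=s\nu(u)\,\mathbf E\ln(1+k_u)\le s\nu(u)\ln(1+b).$$
Taking expectations, $\Gamma(\nu)\le\mathrm{Ent}(\nu)-\ln s+2\ln(1+b)$. □

The next lemma uses rejection sampling in the manner of [11].

**Lemma 4.** *(i) Let $\mu$ be a measure and $R\mapsto x^R$ a rule with $c(x^R)\le1$. Set $\phi(u)=\mathbf E\,g(x^{R+u}(u))$, where $R=\mathrm{Po}(s\mu)$ and $R+u$ has one more copy of $u$. Every measure $\nu$ satisfies*
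$$\Gamma(\nu)\ge\sum_u\nu(u)\phi(u)-\mathrm{KL}(\nu\|\mu)-O(\ln\Lambda).$$
*(ii) Every random measure $\nu$ satisfies $V(\mathbf E\nu)\ge\mathbf EV(\nu)-O(\ln\Lambda)$.*

**Proof.** (i) We may assume that the density $f=\nu/\mu$ exists. Let $R_1,R_2,\dots$ be independent copies of $\mathrm{Po}(s\mu)$. Keep each point $u$ of $R_k$ independently with probability $\min\{1,(f(u)-k+1)^+\}$. These probabilities sum over $k$ to $f(u)$, so the kept points have law $\mathrm{Po}(s\nu)$.

The vector $x=(1+\Lambda)^{-1}\sum_{k\le N}x^{R_k}/k$ costs at most 1. A kept point $u$ of $R_k$ has $k\le1+f(u)$ and
$$g(x(u))\ge g(x^{R_k}(u))-\ln k-\ln(1+\Lambda).$$
For $k>N$ this holds because the right side is negative.

Sum over the kept points and use the Poisson identity $\mathbf E\sum_{u\in R}F(u,R)=s\sum_u\mu(u)\mathbf EF(u,R+u)$. We obtain
$$\Gamma(\nu)\ge\sum_u\nu(u)\big(\phi(u)-\ln(1+f(u))\big)-\ln(1+\Lambda).$$
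Finally, $\ln(1+f)\le\ln f+1/f$ gives $\sum_u\nu(u)\ln(1+f(u))\le\mathrm{KL}(\nu\|\mu)+1$.

(ii) Take $\mu=\mathbf E\nu$, and let $x^R$ attain $G(R)$. Then $\sum_u\mu(u)\phi(u)=\Gamma(\mu)$. Average (i), using $\mathbf E\,\mathrm{KL}(\nu\|\mu)=\mathrm{Ent}(\mu)-\mathbf E\,\mathrm{Ent}(\nu)$. □

Set $r_0=2s\lceil\Lambda\rceil^3$ and $r=r_0(\lceil\Lambda\rceil+1)$. The next proof conditions on an initial segment of samples to make later ones nearly independent. This is the pinning argument of Montanari [17] and of Raghavendra and Tan [18].

**Lemma 5.** *Let $\nu$ be a random measure. Given $\nu$, let $u_1,u_2,\dots$ be independent with law $\nu$. Then*
$$V(\mathbf E\nu)\ge\frac1r\,\mathrm{Ent}(u_1,\dots,u_r)-\mathbf E\,\Gamma(\nu)-O(\ln\Lambda).$$

**Proof.** By exchangeability, $h_k=\mathrm{Ent}(u_{k+1}\mid u_1,\dots,u_k)$ is nonincreasing in $k$. Its average $\bar h$ over $0\le k<r$ equals $\mathrm{Ent}(u_1,\dots,u_r)/r$. Also $h_0=\mathrm{Ent}(\mathbf E\nu)$. If $h_0\ge\bar h+\Lambda$, the claim follows from $0\le\Gamma\le\Lambda$.

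Otherwise, $(\lceil\Lambda\rceil+1)\bar h\le h_0+\lceil\Lambda\rceil h_{r_0}$ gives $h_{r_0}\ge\bar h-1$. Thus $h_0-h_{r_0}\le\Lambda+1$, and some $k\le r_0-2s$ has $h_k-h_{k+2s}\le2/\Lambda^2$.

Let $\tilde\nu_i$ be the conditional law of $u_{k+i+1}$ given all earlier points. Then $\mathbf E\tilde\nu_0=\mathbf E\nu$ and $\mathbf E\,\mathrm{Ent}(\tilde\nu_0)=h_k\ge\bar h-1$. For $i<2s$,
$$\mathbf E\,\mathrm{KL}(\tilde\nu_i\|\tilde\nu_0)=h_k-h_{k+i}\le2/\Lambda^2.$$
By Pinsker's inequality, the expected total variation distance between $\tilde\nu_i$ and $\tilde\nu_0$ is at most $1/\Lambda$.

We can therefore couple $u_{k+1},u_{k+2},\dots$, one term at a time, with a sequence that is i.i.d. with law $\tilde\nu_0$ given $u_1,\dots,u_k$. Each of the first $2s$ positions differs with probability at most $1/\Lambda$.

Keep the first $Q$ terms of both sequences, where $Q$ is an independent Poisson variable of mean $s$. The expected number of differences is at most $s/\Lambda+\mathbf E(Q-2s)^+\le s/\Lambda+1$. Hence $\mathbf E\,\Gamma(\tilde\nu_0)\le\mathbf E\,\Gamma(\nu)+2$. Lemma 4(ii), applied to $\tilde\nu_0$, completes the proof. □

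Let $z\ge0$ have cost $T\in[1,N]$, and set $\Delta=\sqrt{2\kappa T}$. An *admissible sample* for $z$ is $X=\mathrm{Po}(z)$ conditioned on $|c(X)-T|\le\Delta$. Before conditioning, $c(X)$ has variance at most $\kappa T$, so this event has probability at least $1/2$.

Set $\theta=\Lambda^{-3}N^{-1/L}$. Our choice of $s$ ensures
$$r\kappa\Lambda^4=O(\Lambda^9N^{-2/L})\le\theta.\tag{6}$$

**Lemma 6.** *Let $X$ be an admissible sample for $z$. Let $\nu_X$ be a measure, determined by $X$, that vanishes on the elements covered by $X$. Then*
$$V(\mathbf E\nu_X)\ge\mathbf E\Big[V(\nu_X)+(1+\theta)\nu_X(z)-(\theta T+\Delta+\Lambda^{-3})\,b(\nu_X)\Big]-O(\ln\Lambda).\tag{7}$$

**Proof.** Condition on an event about $X$ of probability $p>0$. Write $\mathbf E'$ for the conditional expectation, and take all entropies under this conditioning. The law of $X$ is now at most $2/p$ times the law $\pi$ of $\mathrm{Po}(z)$.

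Let $R$ be a tuple of $k$ independent draws from $\nu_X$. The mutual information $I(R;X)$ satisfies
$$\mathrm{Ent}(R)-k\,\mathbf E'\mathrm{Ent}(\nu_X)=I(R;X)\ge\mathbf E'\,\mathrm{KL}\big(\mathrm{law}(X\mid R)\,\|\,\pi\big)-\ln(2/p).$$
Given $R$, no set of $X$ meets $R$, and $c(X)\ge T-\Delta$. For any $a\ge0$, the Donsker–Varadhan variational inequality bounds this relative entropy below by
$$ka(T-\Delta)-\ln\mathbf E_\pi\big[e^{ka\,c(X)}\mathbf 1_{X\text{ avoids }R}\big]=ka(T-\Delta)+\sum_Sz_S\big(1-e^{ka\,c(S)}\mathbf 1_{S\cap R=\emptyset}\big).$$
Therefore
$$\mathrm{Ent}(R)\ge\mathbf E'\Big[k\,\mathrm{Ent}(\nu_X)+ka(T-\Delta)+\sum_Sz_S\big(1-e^{ka\,c(S)}(1-\nu_X(S))^k\big)\Big]-\ln\frac2p.\tag{8}$$

Split $[0,\Lambda^4]$ into at most $N^2$ intervals of length at most $1/N$. Classify $X$ by the interval containing $b(\nu_X)$, with one further class for $b(\nu_X)>\Lambda^4$.

*An interval class.* Take $k=r$, and let $a$ be the right endpoint of the interval. By (6), $v_S=r(a\,c(S)-\nu_X(S))$ lies in $[0,\theta]$. Hence
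$$e^{ra\,c(S)}(1-\nu_X(S))^r-1\le e^{v_S}-1\le(1+\theta)v_S,$$
and (8) gives
$$\frac1r\mathrm{Ent}(R)\ge\mathbf E'\big[\mathrm{Ent}(\nu_X)+(1+\theta)\nu_X(z)\big]-(\theta T+\Delta)a-\frac1r\ln\frac2p.$$
Replacing $a$ by $b(\nu_X)$ changes the right side by at most $(\theta T+\Delta)/N\le1$. Lemma 5 now yields (7) within the class, with an extra loss $r^{-1}\ln(2/p)$.

*The last class.* Take $k=1$ and $a=0$ in (8). Since $0\le\Gamma\le\Lambda$,
$$V(\mathbf E'\nu_X)\ge\mathbf E'[V(\nu_X)+\nu_X(z)]-\Lambda-\ln(2/p).$$
Here $\Lambda\le\Lambda^{-3}b(\nu_X)$, and $\nu_X(z)\le Tb(\nu_X)$ always holds. So (7) holds within the class, with an extra loss $\ln(2/p)$.

Weighted by the class probabilities, the extra losses sum to $O(1+\Lambda/r)=O(1)$. Lemma 4(ii) combines the classes. □

We can now describe the scheme. Set $T_l=N^{l/L}$ for $1\le l<L$, and let $T_L$ be an integer in $[1,N]$. Set $M=\lceil N^8\ln(2m)\rceil$.

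> **Algorithm 3** /Round$(l,W)$, returning a measure on $W\cup\{*\}$/
>
> Case $l=0$.
> 1. While $W\neq\emptyset$ and $b(\mu_W)>\Lambda(1+\ln|W|)$, pick a set attaining $b(\mu_W)$ and remove its elements from $W$.
> 2. If $W\ne\emptyset$, return $\mu_W$.
> 3. Otherwise, record the cover formed by the picked sets and the current samples of all calling levels. Return the point mass at $*$.
>
> Case $l\ge1$. Give every set weight 1. For $t=1,\dots,M$:
> 1. Let $p$ be the weights normalized to sum 1, and set $z^t_S=T_l\,p_S/c(S)$.
> 2. Draw an admissible sample $X^t$ for $z^t$, and let $\hat\nu^t=\text{Round}(l-1,W\setminus X^t)$.
> 3. Multiply the weight of each $S$ by $1+N^{-6}\hat\nu^t(S)/c(S)$.
>
> After the loop, return $\hat\nu=\frac1M\sum_t\hat\nu^t$.

Every returned measure has $b\le\Lambda(1+N)\le N^2$. We use the multiplicative weights theorem [2]. For gains in $[0,1]$ and update factors $1+\eta\cdot\text{gain}$ with $\eta\le1/2$, it says that the average gain over $M$ rounds is at least that of the best of $m$ choices, minus $\eta+\ln m/(\eta M)$. With gains $\hat\nu^t(S)/(N^2c(S))$ and $\eta=N^{-4}$, this gives
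$$\frac1M\sum_t\hat\nu^t(z^t)\ge T_l\,b(\hat\nu)-1.\tag{9}$$

Set $\Delta_l=\sqrt{2\kappa T_l}$. Then $\Delta_l\le\Lambda^{-3}$ for $l<L$, and $\Delta_L\le2\sqrt\Lambda$. Define
$$B_0=\Lambda^{-2},\qquad B_l=B_{l-1}+T_l-\Delta_l-\Lambda^{-3}.$$
These numbers satisfy
$$B_{l-1}\ge\theta T_l+\Delta_l+\Lambda^{-3}\qquad(1\le l\le L).\tag{10}$$
Indeed, for $l=1$ each term on the right is at most $\Lambda^{-3}$. For $l\ge2$, the preceding case gives $B_{l-1}\ge T_{l-1}\ge N^{1/L}$, while the right side is at most $\Lambda^{-3}T_{l-1}+2\sqrt\Lambda+1$.

**Lemma 7.** *For every $W\subseteq U$, the expected output $\nu$ of Round$(l,W)$ satisfies*
$$V(\nu)\ge(1-\nu(*))\ln s+B_l\,b(\nu)-O((l+1)\ln\Lambda).$$

**Proof.** Let $l=0$. The point mass at $*$ has $V=b=0$, so it satisfies the claim. Any other output is uniform on some $k$ elements and has $b(\nu)\le\Lambda(1+\ln k)$. If $\ln k\le4\Lambda$, then $b(\nu)\le5\Lambda^2$, and Lemma 3 gives the claim. If $\ln k>4\Lambda$, then
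$$V(\nu)\ge\ln k-\Lambda\ge\ln s+\tfrac12\ln k\ge\ln s+B_0\,b(\nu).$$

Let $l\ge1$. Choose $t$ uniformly, and write $z=z^t$ and $X=X^t$. Let $\nu_X$ be the expected output of Round$(l-1,W\setminus X)$. Then $\nu=\mathbf E\nu_X$, and given $z$ the sample $X$ is admissible.

Apply Lemma 6 for each $z$, Lemma 4(ii) to average over $z$, and the induction hypothesis to $\nu_X$. Up to a loss $O((l+1)\ln\Lambda)$, we find that $V(\nu)$ is at least
$$(1-\nu(*))\ln s+(B_{l-1}-\theta T_l-\Delta_l-\Lambda^{-3})\,\mathbf E\,b(\nu_X)+(1+\theta)\,\mathbf E\,\nu_X(z).$$
The coefficient of $\mathbf E\,b(\nu_X)$ is nonnegative by (10). Convexity of $b$ gives $\mathbf E\,b(\nu_X)\ge b(\nu)$. Together with (9), it also gives $\mathbf E\,\nu_X(z)\ge T_l\,b(\nu)-1$. The resulting coefficient of $b(\nu)$ is exactly $B_l$. □

**Proposition 5.** *Running Round$(L,U)$ for every integer $T_L\in[1,N]$, and keeping the cheapest recorded cover, satisfies (B).*

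**Proof.** Each run makes $O(M^L)$ calls. Since $(\ln 2m)^L\le2m\,L!$ and $L\Lambda=o(N)$, we have $M^L\le m\,n^{o(1)}$. The running time is therefore polynomial.

At level 0, a set picked when $k$ elements remain costs at most $1/(\Lambda k(1+\ln k))$ per newly covered element. The picked sets thus cost at most
$$\sum_{k=1}^n\frac1{\Lambda k(1+\ln k)}\le\frac{1+\ln(1+N)}\Lambda\le2.$$
Every recorded cover costs at most
$$2+\sum_l(T_l+\Delta_l)=B_L+O(\sqrt\Lambda).\tag{11}$$

Let $\nu$ be the expected output of Round$(L,U)$. A cover is recorded with probability at least $\nu(*)$. Suppose that $\nu(*)\le1/N$. We derive an upper bound on $B_L$.

Apply Lemma 4(i) with $\mu$ equal to the average of $\mu_U$ and the point mass at $*$. Let $x^R$ be an optimal fractional cover of $R\cap U$ scaled to cost 1, or zero if $R\cap U$ is empty. For $u\in U$,
$$x^{R+u}(u)\ge\frac1{\mathrm{LP}(R\cap U)+\kappa}.$$
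We have $\mathbf E\,\mathrm{LP}(R\cap U)\le\varphi(U)\le\ell$ and $1/N\le\kappa\le\ell$. Jensen's inequality therefore gives $\phi(u)\ge-\ln(2\ell)$. Also $\mathrm{KL}(\nu\|\mu)\le\ln(2|U|)-\mathrm{Ent}(\nu)$. Hence
$$V(\nu)\le\ln(\ell|U|)+O(\ln\Lambda).$$

On the other hand, $b(\nu)\ge\sum_{S\in\mathcal O}\nu(S)\ge1-1/N$ and $B_L=O(N)$. So Lemma 7 gives $V(\nu)\ge\ln s+B_L-O(L\ln\Lambda)$. Together, the two bounds yield
$$B_L\le\Theta:=\ln(\ell|U|/s)+C_1L\ln\Lambda$$
for an absolute constant $C_1$.

Since $\sqrt n\le|U|\le n$, we have $N/3\le\Theta\le N-\Lambda$. As $T_L$ runs through its range, $B_L$ grows in unit steps from $o(N)$ to at least $N-1$. Some choice therefore has $\Theta<B_L\le\Theta+1$. For this choice $\nu(*)>1/N$, and (11) gives the cost required by (B). □

## 6 Conclusion

Propositions 4 and 5 supply the procedures required by Proposition 3, and Proposition 1 carries the result over to facility location. With independent repetitions, we obtain the main result.

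**Theorem 1.** *SCFLP with arbitrary nonnegative costs and demands has a randomized polynomial-time algorithm that, with probability at least $1-2^{-n}$, achieves the approximation ratio*
$$\ln n-\frac32\ln\ln n+O\!\left(\sqrt{\ln\ln n\cdot\ln\ln\ln n}\right)\qquad(n\to\infty).$$
*The same holds for general UFLP and for weighted SCP.*

The gain over $H(n)$ tends to infinity, and so does the gain over the set covering bounds of [5, 20]. The result is asymptotic, and the algorithm is not meant for practical use. When speed or determinism matters, Proposition 2 improves both the running time and, for large $n$, the ratio of [1].

We have not shown that the coefficient $3/2$ is optimal. The limit of our argument is condition (6), which keeps the sample size below $\ln n$. It remains open whether larger samples can be handled, and whether Theorem 1 can be derandomized.
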